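# Congestion delay bounds the number of equilibrium paths in networks with random free-flow costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Path-based methods for network equilibrium are practical because few paths per origin/destination pair are observed to carry flow, although exponentially many may do so. We study this number for separable arc costs with nondecreasing, locally Lipschitz congestion terms. The free-flow costs are independent random variables whose log-densities increase at rate at most $1/\sigma$. For every network and every pair we prove that $\mathbb E\log N\le \mathbb E\Delta/\sigma$, where $N$ is the number of shortest paths at equilibrium and $\Delta$ is the excess of the pair's equilibrium cost over its free-flow cost. The size of the network, the demands and the congestion terms enter only through $\Delta$, and the constant is optimal. The proof rests on a measure-preserving rearrangement of the equilibrium costs. On the event that the free-flow costs are positive, we also obtain a tail bound in terms of the largest delay on the paths that are competitive at free flow. Both results bound the number of paths that retain flow in the limit in projected gradient methods with column generation.

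**Keywords:** network equilibrium, column generation, active paths, isolation lemma, smoothed analysis.

## 1 Introduction

At a network equilibrium, the demand of each Origin/Destination (OD) pair travels on paths that are shortest for the costs that the flows themselves produce. Path-based algorithms store these paths, so their memory depends on how many paths tie. Cassioli, Di Lorenzo and Sciandrone [5, Table 7] record between 1.11 and 2.57 active paths per pair on four road networks, and conclude that column generation is viable. Bar-Gera and Luzon [1] count 127,248 equilibrium paths in a whole model of the Chicago region, whereas Harris [8] reports thousands for a single pair in a more detailed network. We ask what governs this number.

Consider a directed graph with $m$ arcs and no loops, and $P$ OD pairs with demands $d_p>0$. Let $\mathcal Q_p\neq\emptyset$ be the set of simple paths of pair $p$, each viewed as a set of arcs, and let $H$ be the arc-path incidence matrix. The cost of arc $a$ is $b_a+g_a(y_a)$, where $b_a$ is the *free-flow cost* and $g_a(y_a)\ge0$ is the *delay* at flow $y_a$. The equilibria are the solutions of

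$$\min_{x\in\mathcal F_1\times\dots\times\mathcal F_P}\ \sum_{a=1}^m\int_0^{y_a}\big(b_a+g_a(v)\big)\,dv,\qquad y=Hx, \tag{1}$$

where $\mathcal F_p$ is the simplex of path flows of pair $p$ with total $d_p$. For continuous nondecreasing $g_a$ and any $b\in\mathbb R^m$, all solutions have the same delays $s=g(y)$ and the same costs $t=b+s$.

For $v\in\mathbb R^m$ and a set $A$ of arcs we write $v(A)=\sum_{a\in A}v_a$, and we set $u_p(v)=\min_{q\in\mathcal Q_p}v(q)$. Define

$$\mathcal E_p=\{q\in\mathcal Q_p:\ t(q)=u_p(t)\},\qquad N_p=|\mathcal E_p|,\qquad \Delta_p=u_p(t)-u_p(b).$$

Every solution of (1) uses only the *equilibrium paths* $\mathcal E_p$. The quantity $\Delta_p$ is the time that a user of pair $p$ loses to congestion.

Known tools do not control $N_p$. By Carathéodory's theorem some solution uses at most $P+m$ paths, but an algorithm need not approach that solution. The isolation lemma [13] and its quantitative versions [3, 7] show that randomly perturbed *linear* costs single out one path. Congestion, however, creates ties that survive perturbation: a series of $n$ congested pairs of parallel arcs can have $2^n$ equilibrium paths for an open set of vectors $b$. In statistics, the dimension of the active face of a convex program is related to the sensitivity of its solution [12], and this idea has recently been used to bound support sizes under random weights [10]. Such arguments concern the solution as a whole, rather than the paths and the delay of one pair.

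We prove an isolation inequality that holds under congestion. Suppose that the $g_a$ are locally Lipschitz and that the $b_a$ are independent, with log-densities increasing at rate at most $1/\sigma$. Then, for every network and every pair,

$$\mathbb E\log N_p\le\frac{\mathbb E\Delta_p}{\sigma},\qquad \Pr(N_p\ge2)\le\frac{\mathbb E\Delta_p}{\sigma}. \tag{2}$$

The bound involves the delay that the pair actually suffers, however congested the rest of the network may be. To our knowledge, no bound of this kind was available.

The paper is organized as follows. In Section 2 we construct a rearrangement of the equilibrium costs that has the same law as the free-flow costs. In Section 3 we derive (2), a tail bound, and their consequences for the algorithms of [5]. Section 4 shows that (2) is sharp and discusses its hypotheses, and Section 5 contains concluding remarks. Appendix A recalls some known facts, and Appendix B contains two deferred proofs.

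## 2 A rearrangement of the equilibrium costs

The following assumption is in force throughout. It covers the BPR delays $\beta_ay^{\alpha_a}$ with $\alpha_a\ge1$.

**Assumption 1.** *Each $g_a:[0,\infty)\to[0,\infty)$ is nondecreasing and locally Lipschitz.*

Let $Y=\sum_pd_p\operatorname{conv}\{\mathbf 1_q:q\in\mathcal Q_p\}$ be the polytope of arc flows, and let

$$\Omega=\{(y,t):\ y\in Y,\ \ t^Ty\le t^Ty'\ \ \forall y'\in Y\}.$$

We regard $s=g(y)$ and $b=t-s$ as functions of $\omega=(y,t)\in\Omega$. The equilibria for given free-flow costs are then the points of $\Omega$ with that value of $b$.

For a nonempty face $G$ of $Y$, let $L_G$ be the linear space parallel to $G$, and let $K_G$ be the cone of vectors $t$ whose minimum over $Y$ is attained on all of $G$. This cone spans $L_G^\perp$, and each $t$ in its relative interior exposes exactly $G$. The *cells* $\operatorname{ri}G\times\operatorname{ri}K_G$ have dimension $m$, and they cover $\Omega$ up to finitely many polyhedra of lower dimension.

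On a cell, let the columns of $U$ and $V$ be orthonormal bases of $L_G$ and $L_G^\perp$. We use the coordinates $y=y^0+U\xi$, $t=V\zeta$ and the measure $d\omega=d\xi\,d\zeta$. Let $g_a'$ be the derivative of $g_a$ at $y_a$, with $g'_a=0$ if $y_a$ is constant on the cell. These derivatives exist almost everywhere on the cell. For a set $X$ of arcs put

$$w_X(\omega)=\det(U_X)^2\prod_{a\in X}g'_a\quad\text{if }|X|=\dim G,\qquad w_X(\omega)=0\quad\text{otherwise},$$

where $U_X$ consists of the rows indexed by $X$.

For disjoint sets $S,T$ of arcs, let $\Phi_{S,T}:\Omega\to\mathbb R^m$ have component $s_a$ if $a\in S$, component $t_a$ if $a\in T$, and component $b_a$ otherwise. Set

$$J_{S,T}=\sum_{X:\ S\subseteq X,\ X\cap T=\emptyset}w_X .$$

An *admissible curve* for arc $a$ is a polygonal line in the $(s,t)$-plane with three properties:

- both coordinates are nondecreasing along it;
- on each piece, one of $s$, $t$, $t-s$ is constant;
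- no piece has $s$ constantly equal to a value that $g_a$ takes more than once.

The last condition excludes only countably many values. Given admissible curves $\Gamma_1,\dots,\Gamma_m$, a point $\omega$ of a cell is a *regular solution* if the $g_a'$ exist, each $(s_a,t_a)$ is interior to a piece of $\Gamma_a$, and $J_{S,T}(\omega)>0$. Here $S$ and $T$ are the sets of arcs whose piece has constant $s$ and constant $t$, respectively.

The next result is proved in Appendix B.

**Proposition 1.**

(i) *On each cell, $|\det D\Phi_{S,T}|=J_{S,T}$ wherever the $g'_a$ exist.*

(ii) *Every family of admissible curves has at most one regular solution.*

Apply (ii) to the lines $t-s=b_a$. An equilibrium exists for every $b$, and the non-regular points have a null image under $\Phi_{\emptyset,\emptyset}$ (see Appendix A). Hence almost every $b$ has exactly one regular solution $\omega$.

Given such a $b$, we draw a random set $X$ of *marked arcs* with probabilities $w_X(\omega)/J_{\emptyset,\emptyset}(\omega)$. This is a determinantal measure in the sense of [11]. If $b$ has a density $\rho$, the area formula gives, for every measurable $\varphi\ge0$,

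$$\mathbb E\,\varphi(b,X)=\sum_X\int_\Omega\varphi(b,X)\,\rho(b)\,w_X\,d\omega. \tag{3}$$

The marked arcs distinguish the equilibrium paths. Indeed, the face exposed by $t$ is $G=\sum_pd_p\operatorname{conv}\{\mathbf 1_q:q\in\mathcal E_p\}$, so $L_G$ contains $\mathbf 1_q-\mathbf 1_{q'}$ for all $q,q'\in\mathcal E_p$. Since $U_X$ is nonsingular, no nonzero vector of $L_G$ vanishes on $X$. Let $\kappa_p$ be the dimension of the affine hull of $\{\mathbf 1_q:q\in\mathcal E_p\}$. Then, almost surely,

$$q\mapsto q\cap X\ \text{ is injective on }\mathcal E_p,\qquad \Big|X\cap\bigcup_{q\in\mathcal E_p}q\Big|\ge\kappa_p. \tag{4}$$

We can now state the result on which (2) rests. It is similar in spirit to Burke's output theorem [4]: after a suitable correction, the output of the system has the law of its input.

**Proposition 2.** *Let $b$ be uniform on the box $B=\prod_a[\ell_a,c_a]$, and define*

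$$\hat t_a=\begin{cases}t_a&\text{if } t_a\le c_a,\ a\notin X,\\ \ell_a+s_a&\text{if } t_a\le c_a,\ a\in X,\\ c_a+\ell_a-b_a&\text{if } t_a>c_a.\end{cases}$$

*Then $\hat t$ is uniform on $B$, and*

$$\hat t_a\le t_a-(b_a-\ell_a)\,\mathbf 1[a\in X]\qquad\text{for all }a. \tag{5}$$

*Proof.* Since $t_a=b_a+s_a$ and $s_a\ge0$, we have $\hat t\in B$. In the first two cases (5) is an equality, and in the third it follows from $c_a<t_a$ and $b_a\ge\ell_a$.

Each space $L_G$ consists of circulations, so it contains no coordinate vector. Thus $t_a$ is a nonconstant linear function on every cell, and the event $t_a=c_a$ is null.

For disjoint $S,T$, let $\Omega_{S,T}$ be the set of points of the cells at which

- $J_{S,T}$ is defined and positive, and $b$ is interior to $B$;
- $t_a<c_a$ for $a\in S\cup T$, and $t_a>c_a$ for the other arcs.

On this set let $\Psi_{S,T}$ have components $t_a$ on $T$, $\ell_a+s_a$ on $S$, and $c_a+\ell_a-b_a$ elsewhere. Then $\hat t=\Psi_{S,T}(\omega)$ whenever $S\subseteq X$ and $X\cap T=\emptyset$. Moreover, $\Psi_{S,T}$ differs from $\Phi_{S,T}$ only by signs and constants. By (3), Proposition 1(i) and the area formula,

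$$\operatorname{vol}(B)\,\mathbb E\,\varphi(\hat t)=\sum_{S,T}\int_{\Omega_{S,T}}\varphi(\Psi_{S,T})\,J_{S,T}\,d\omega=\int_B\varphi(v)\,n(v)\,dv, \tag{6}$$

where $n(v)$ is the number of triples $(S,T,\omega)$ with $\omega\in\Omega_{S,T}$ and $\Psi_{S,T}(\omega)=v$.

Fix $v$ in the interior of $B$. Let $\Gamma_a$ consist of the following three consecutive pieces:

$$\{t=v_a,\ s\le v_a-\ell_a\},\qquad\{s=v_a-\ell_a,\ v_a\le t\le c_a\},\qquad\{t-s=c_a+\ell_a-v_a,\ t\ge c_a\}.$$

These curves are admissible for almost every $v$. Consider a triple counted by $n(v)$.

- If $a\in T$, then $t_a=v_a$ and $s_a=v_a-b_a<v_a-\ell_a$.
- If $a\in S$, then $s_a=v_a-\ell_a$ and $v_a<t_a<c_a$.
- Otherwise, $t_a-s_a=c_a+\ell_a-v_a$ and $t_a>c_a$.

So $(s_a,t_a)$ is interior to the first, second or third piece, respectively. Hence $\omega$ is a regular solution, and it determines $S$ and $T$. Proposition 1(ii) gives $n\le1$ almost everywhere. Taking $\varphi=1$ in (6) shows that $n=1$ almost everywhere on $B$, which proves the claim. □

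## 3 Bounds on the number of equilibrium paths

We now specify the random model.

**Assumption 2.** *The costs $b_a$ are independent. For some $\sigma>0$, they have densities $\rho_a$ such that $\gamma_a(v)=\rho_a(v)e^{-v/\sigma}$ is nonincreasing on $\mathbb R$.*

For instance, $b_a$ may be an arbitrary nominal cost plus a Laplace or logistic error of scale $\sigma$, or minus an exponential error of mean $\sigma$.

### 3.1 A bound in expectation

Let $h(k)=1+\frac12+\dots+\frac1k$, with $h(0)=0$.

**Proposition 3.** *Under Assumptions 1 and 2, every OD pair satisfies*

$$\mathbb E\max\{\log N_p,\ h(\kappa_p)\}\le\frac{\mathbb E\Delta_p}{\sigma}.$$

*In particular, (2) holds.*

*Proof.* We first write the law of $b$ as a mixture of uniform laws on boxes, by the usual slicing of a monotone density. Let $z_1,\dots,z_m$ be independent exponential variables of mean $\sigma$, independent of $(b,X)$, and put $\ell=b-z$. Given $(b,X,z)$, draw the variables $\theta_a$ independently and uniformly in $(0,\gamma_a(b_a))$. The triple $(b_a,\ell_a,\theta_a)$ has density

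$$\sigma^{-1}e^{\ell_a/\sigma}\,\mathbf 1[\ell_a<b_a]\,\mathbf 1[0<\theta_a<\gamma_a(b_a)].$$

Put $c_a=\sup\{v:\gamma_a(v)>\theta_a\}$, which is finite because $\rho_a$ is integrable. Conditionally on $(\ell,\theta)$, the vector $b$ is uniform on $\prod_a[\ell_a,c_a]$, and the law of $X$ given $b$ is unchanged. So Proposition 2 applies, with $b_a-\ell_a=z_a$.

Let $M_p=\max_{q\in\mathcal E_p}z(q\cap X)$. By (5),

$$u_p(\hat t)\le\min_{q\in\mathcal E_p}\big(t(q)-z(q\cap X)\big)=u_p(t)-M_p. \tag{7}$$

Given $(\ell,\theta)$, all these quantities are bounded, and $u_p(\hat t)$ has the law of $u_p(b)$. Therefore $\mathbb E[M_p\mid\ell,\theta]\le\mathbb E[\Delta_p\mid\ell,\theta]$, and hence

$$\mathbb E M_p\le\mathbb E\Delta_p. \tag{8}$$

Now condition on $(b,X)$ instead. By (4), $M_p$ is the maximum of $z(A)$ over $N_p$ distinct sets $A$ whose union has at least $\kappa_p$ elements. Proposition 7 in Appendix A gives $\mathbb E[M_p\mid b,X]\ge\sigma\max\{\log N_p,h(\kappa_p)\}$. Together with (8), this proves the bound. Finally, $N_p\ge2$ implies $h(\kappa_p)\ge1$. □

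Assumption 2 allows negative costs, but they can be avoided. Suppose that the $\rho_a$ are supported on $(0,\infty)$ and that the $\gamma_a$ are nonincreasing there. Repeat the proof with $\ell_a=\max\{b_a-z_a,0\}$. Given $\ell_a=0$, the density of $b_a$ is proportional to $\gamma_a$ on $(0,\infty)$, so the slicing is unchanged. In (7), $z_a$ is replaced by $\min\{z_a,b_a\}$, which lowers $M_p$ by at most $\sum_a(z_a-b_a)^+$. Thus Proposition 3 holds with the additional term $\sum_a\mathbb E\,e^{-b_a/\sigma}$ on its right-hand side. This term is negligible when the free-flow costs are large compared with $\sigma\log m$.

### 3.2 A tail bound

Proposition 3 controls the geometric mean of $N_p$. To bound the total number of paths we need a stronger tail estimate, for which we use a larger measure of delay:

$$D_p=\max\{s(q):\ q\in\mathcal Q_p,\ b(q)\le u_p(t)\}.$$

This is the largest delay on a path that would be competitive if it were empty. Taking a shortest path for $b$ shows that $\Delta_p\le D_p$. We write $b>0$ when all free-flow costs are positive. The next result is proved in Appendix B.

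**Proposition 4.** *Under Assumptions 1 and 2, for every OD pair and every $\varepsilon\in(0,1)$,*

$$\mathbb E\Big[N_p^{1-\varepsilon}\exp\Big(-\frac{2\Delta_p}{\varepsilon\sigma}-\frac{2D_p}{\sigma}\Big)\mathbf 1[b>0]\Big]\le2 .$$

Let $D=\max_pD_p$ and fix $\varepsilon,\delta\in(0,1)$. Sum over the pairs, apply Markov's inequality, and use $(\sum_pN_p)^{1-\varepsilon}\le\sum_pN_p^{1-\varepsilon}$. With probability at least $\Pr(b>0)-\delta$ we obtain

$$\sum_{p=1}^PN_p\le\Big(\frac{2P}{\delta}\,e^{4D/(\varepsilon\sigma)}\Big)^{1/(1-\varepsilon)}. \tag{9}$$

If $D/\sigma$ and $1/\delta$ stay bounded, the choice $\varepsilon=(\log P)^{-1/2}$ makes the right-hand side $P^{1+o(1)}$, whatever the number of arcs.

### 3.3 Paths retained by the decomposition algorithms

The algorithms IDA-OD, IDA-O and PG of [5] restrict pair $p$ to its paths with positive flow and one current shortest path. They project $x^k_{(p)}-\nabla_{(p)}f(x^k)$ onto the corresponding face of $\mathcal F_p$, where $f$ is the objective of (1). They then search along the direction to the projected point $\hat x^k_{(p)}$. By [5, Propositions 3, 5 and 7], all their limit points solve (1).

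**Proposition 5.** *Fix $b$, and let $\{x^k\}$ be a feasible sequence all of whose limit points solve (1). Then the flow of pair $p$ outside $\mathcal E_p$ tends to zero. For all large $k$, both the generated shortest path and the support of $\hat x^k_{(p)}$ lie in $\mathcal E_p$.*

*Proof.* The first claim follows from compactness, as does the convergence of the arc costs $t^k$ to $t$. Choose $\delta_0>0$ such that $t(q)\ge u_p(t)+\delta_0$ for all $q\in\mathcal Q_p\setminus\mathcal E_p$. For large $k$, every shortest path for $t^k$ belongs to $\mathcal E_p$.

On the restricted set of paths, the projection has the form $\hat x^k_q=\max\{0,x^k_q-t^k(q)+\tau^k\}$. Suppose that, along a subsequence, $\hat x_q^k>0$ for some $q\notin\mathcal E_p$. Then $\tau^k\ge u_p(t)+\delta_0-o(1)$. So every path of $\mathcal E_p$ in the restricted set, and there is at least one, gains at least $\delta_0-o(1)$. The other paths lose $o(1)$ in total. This contradicts the conservation of demand. □

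Thus Propositions 3 and 4 bound the support of every limit point and of all late projected points. A damped step may leave a vanishing flow on paths generated earlier, and these paths are not counted.

## 4 Examples

We first show that Proposition 3 cannot be improved by a constant factor.

**Proposition 6.** *Consider one OD pair with demand $d$, joined by $m$ parallel arcs. Let $g_1=0$ and $g_a(y)=y$ for $a\ge2$. Let the variables $c-b_a$ be independent and exponential with mean $\sigma$, where $c$ is a constant. Then, for all $m$ and $d$,*

$$\mathbb E\,h(N-1)=\mathbb E\,h(\kappa)=\mathbb E\Delta/\sigma .$$

*Moreover, the constant $1$ is optimal in both inequalities of (2).*

*Proof.* Here $\gamma_a$ is constant up to $c$ and zero afterwards, so $c_a=c$ in the proof of Proposition 3. An unused arc has $t_a=b_a\le c$, and a used arc has $t_a\le t_1=b_1\le c$. Hence the third case in the definition of $\hat t$ never occurs, and (5) is an equality.

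The set $X$ consists of $N-1=\kappa$ of the equilibrium arcs. Therefore (7) and (8) are equalities, and $M$ is the maximum of $N-1$ exponential variables. This proves the identity.

For $m=2$ the identity reads $\Pr(N\ge2)=\mathbb E\Delta/\sigma$. For general $m$, as $d\to\infty$, the number $N$ converges to the rank of $b_1$ among the $b_a$, which is uniform on $\{1,\dots,m\}$. Since $\log N\le h(N-1)\le1+\log N$, the ratio of $\mathbb E\log N$ to $\mathbb E\Delta/\sigma$ tends to $1$ as $d\to\infty$ and then $m\to\infty$. □

Place many independent copies of this network in series. Both $\log N$ and $\Delta$ add over the copies, and $D=\Delta$, because no arc has a delay above the value of $\Delta$ for its copy. By the law of large numbers, for any $\varepsilon>0$ we can arrange that $N\ge e^{(1-\varepsilon)D/\sigma}$ with high probability, with $D/\sigma$ arbitrarily large. Taking $c$ large also makes $b>0$ with high probability. So the exponential dependence on the delay in (9) is necessary.

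**Bounded densities do not suffice.** Take $m$ parallel arcs with independent costs uniform on $[0,1]$, delays $g_a(y)=y$, and demand $d<1$. Then $\Delta\le d$, and $N\ge2$ exactly when the two smallest costs differ by at most $d$. This event has probability $1-(1-d)^m$, which is asymptotic to $md$ as $d\to0$. Hence no bound like (2), with a constant independent of the network, holds under the bounded-density hypothesis of [3].

**The equilibrium conditions are needed.** Take two parallel arcs with free-flow costs as in Proposition 6. Whenever the costs differ by less than $\eta$, add to the cheaper arc a delay equal to the difference, and otherwise add nothing. As $\eta\to0$, a tie has probability asymptotic to $\eta/\sigma$, while $\mathbb E\Delta\le\eta^2/(2\sigma)$. So (2) fails, with any constant, for delays chosen freely as a function of $b$. It therefore cannot be obtained merely by observing that equilibrium paths are within $\Delta_p$ of being shortest at free flow.

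## 5 Conclusion

Under Assumptions 1 and 2, the expected logarithm of the number of equilibrium paths of an OD pair is at most its expected congestion delay divided by $\sigma$, and this bound is sharp. On the event that the free-flow costs are positive, the total number of equilibrium paths is, with high probability, almost linear in the number of pairs when the delays $D_p$ are of order $\sigma$.

These results identify a regime in which the storage behaviour observed in [5] is guaranteed in the limit. They do not predict the values measured on those deterministic data sets, and they do not bound the memory used in early iterations. We do not know whether $D_p$ can be replaced by a multiple of $\Delta_p$ in Proposition 4.

## A Recalls on the area formula and on random maxima

Let $\Phi:C\to\mathbb R^n$ be Lipschitz on an open set $C\subseteq\mathbb R^n$, and let $\varphi\ge0$ be measurable. The area formula [6, Chapter 3] states that

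$$\int_C\varphi\,|\det D\Phi|\,d\omega=\int_{\mathbb R^n}\sum_{\omega\in\Phi^{-1}(v)}\varphi(\omega)\,dv .$$

In particular, null sets and the set where $\det D\Phi=0$ have null images. Lipschitz images of polyhedra of dimension less than $n$ are also null.

Bounds on the size of a family of sets by a random maximum are known for logistic and Gumbel variables [2, 9]. The same induction gives the exponential version that we need.

**Proposition 7.** *Let the $z_a$ be independent and exponential with mean $\sigma$. If a family $\mathcal A$ consists of $N\ge1$ finite sets whose union has at least $k$ elements, then $\mathbb E\max_{A\in\mathcal A}z(A)\ge\sigma\max\{\log N,h(k)\}$.*

*Proof.* Take $\sigma=1$. The maximum is at least the largest of $k$ exponential variables, which has mean $h(k)$.

For the other bound we use induction on $N$, the case $N=1$ being trivial. The value of $\mathbb E\max\{\alpha,\beta+z_a\}$ is $\beta+1$ if $\beta\ge\alpha$, and $\alpha+e^{\beta-\alpha}$ otherwise. In both cases it is at least $\log(e^\alpha+e^\beta)$.

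Choose an element $a$ that lies in $N_1$ of the sets and is missing from $N_0$, with $N_0,N_1\ge1$. The maximum equals $\max\{M_0,M_1+z_a\}$, where $M_0$ and $M_1$ are the maxima over the two subfamilies with $a$ deleted. By Jensen's inequality given $z_a$ and the induction hypothesis, its mean is at least

$$\mathbb E\max\{\log N_0,\ \log N_1+z_a\}\ge\log N .\qquad\square$$

## B Proofs of Propositions 1 and 4

### Proof of Proposition 1

**(i)** Up to signs of rows and columns, $D\Phi_{S,T}=[\Lambda U,\ \Lambda'V]$, where $\Lambda$ and $\Lambda'$ are diagonal with entries $g'_a\mathbf 1[a\notin T]$ and $\mathbf 1[a\notin S]$. Laplace expansion along the first $\dim G$ columns gives

$$\det[\Lambda U,\ \Lambda'V]=\sum_{|X|=\dim G}\epsilon_X\det(U_X)\det(V_{X^c})\prod_{a\in X}\Lambda_{aa}\prod_{a\notin X}\Lambda'_{aa},$$

with the usual signs $\epsilon_X$. The matrix $[U,V]$ is orthogonal, so Jacobi's identity for complementary minors gives $\epsilon_X\det V_{X^c}=\det[U,V]\det U_X$. The sum therefore equals $\pm J_{S,T}$.

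**(ii)** Let $\omega=(y,t)$ and $\omega'=(y',t')$ be regular solutions, with $\omega$ in the cell of $G$.

We first check that $(y'_a-y_a)(t'_a-t_a)\ge0$ for every $a$. Suppose, say, that $y'_a>y_a$. If $s'_a>s_a$, the monotonicity of $\Gamma_a$ gives $t'_a\ge t_a$. If $s'_a=s_a$, then $g_a$ takes this value more than once, and admissibility gives $t'_a=t_a$.

On the other hand, the definition of $\Omega$ gives $t^T(y'-y)\ge0\ge t'^T(y'-y)$. Consequently

$$t^T(y'-y)=t'^T(y'-y)=0,\qquad (y'_a-y_a)(t'_a-t_a)=0\quad\text{for all }a .$$

Since $t$ exposes $G$, we have $y'\in G$. Since $y\in\operatorname{ri}G$ minimizes $t'$ over $Y$, we have $t'\in K_G$. So the segment $[\omega,\omega')$ lies in the cell.

Along this segment each arc keeps $y_a$ or $t_a$ constant. Thus $(s_a,t_a)$ stays on a vertical or horizontal segment with both ends in $\Gamma_a$, and by monotonicity that segment is contained in $\Gamma_a$. Near $\omega$ the point $(s_a,t_a)$ remains in the same piece, so $\Phi_{S,T}$ is constant there. Hence $\omega'-\omega$ lies in the kernel of $D\Phi_{S,T}(\omega)$, which is nonsingular by (i). We conclude that $\omega'=\omega$. □

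### Proof of Proposition 4

We drop the index $p$. Let $R(v)$ be a shortest path for the costs $v$, with ties broken in a fixed order. Put $\lambda=2/\sigma$. For a set $A$ of arcs define

$$I(A)=\lambda^{|A|}\int_{(0,\infty)^A}\mathbf 1[A\subseteq R(b-z)]\,\exp\big(-z(A)/\sigma-\lambda\, s(R(b-z))\big)\,dz .$$

Here $z$ is extended by zero outside $A$, and $s$ is the delay vector at $b$. For $A=\emptyset$ the integral means the value at $z=0$. It suffices to prove that

$$\mathbb E\sum_{A\subseteq X}I(A)\le1 \tag{10}$$

and that, whenever $b>0$ and (4) holds,

$$\sum_{A\subseteq X}I(A)\ge\tfrac12N^{1-\varepsilon}\exp\Big(-\frac{2\Delta}{\varepsilon\sigma}-\frac{2D}{\sigma}\Big). \tag{11}$$

**Proof of (10).** Fix a path $r$. For $A\subseteq r$, consider the points $(\omega,z)$ with $J_{A,\emptyset}(\omega)>0$ and $z\in(0,\infty)^r$. Map them to $(v,\bar s)\in\mathbb R^m\times[0,\infty)^r$ by

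$$v_a=b_a-z_a\mathbf 1[a\in A],\qquad \bar s_a=s_a+z_a\mathbf 1[a\notin A].$$

After reordering, the Jacobian matrix is block triangular, and its determinant has absolute value $J_{A,\emptyset}$.

Given $(v,\bar s)$, let $\Gamma_a$ be the line $t-s=v_a$ if $a\notin r$. If $a\in r$, let $\Gamma_a$ follow this line up to $s=\bar s_a$ and then rise vertically. These curves are admissible for almost every $(v,\bar s)$. Every preimage $(A,\omega,z)$ gives a regular solution $\omega$, with $S=A$ and $T=\emptyset$, and $\omega$ determines $A$ and $z$. By Proposition 1(ii), almost every point has at most one preimage.

Apply the area formula to the function $\rho(v)\mathbf 1[R(v)=r]\,\lambda^{|r|}e^{-\lambda\bar s(r)}$, and integrate out $z_a$ for $a\in r\setminus A$. We obtain

$$\sum_{A\subseteq r}\lambda^{|A|}\int_\Omega J_{A,\emptyset}\int_{(0,\infty)^A}\rho(b-z)\,\mathbf 1[R(b-z)=r]\,e^{-\lambda s(r)}\,dz\,d\omega\le\Pr(R(b)=r).$$

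Assumption 2 gives $\rho(b-z)\ge\rho(b)e^{-z(A)/\sigma}$. Summing over $r$ and using (3), with $J_{A,\emptyset}=\sum_{X\supseteq A}w_X$, proves (10).

**Proof of (11).** Since $t>0$, the union of the paths in $\mathcal E$ is an acyclic graph, and its origin-destination paths are exactly those of $\mathcal E$. Let $\psi(i)$ be the logarithm of the number of paths from node $i$ to the destination in this graph. Along every path of $\mathcal E$, $\psi$ is nonincreasing and falls from $\log N$ to $0$. The graph has at most $e^{\psi(i)-\psi(j)}$ paths from $i$ to $j$. By (4), at most one of them avoids $X$.

Let $q\in\mathcal E$ have marked arcs $a_1,\dots,a_k$, in this order. The *window* of $a_j$ is the part of $q$ from the head of $a_{j-1}$ to the tail of $a_{j+1}$. The first window starts at the origin and the last ends at the destination. Let $\mu_{a_j}$ be $\varepsilon\sigma/2$ times the drop of $\psi$ along the window of $a_j$, and let $\mu$ vanish on all other arcs. Each arc lies in at most two windows, so

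$$\mu(q\cap X)\le\varepsilon\sigma\log N. \tag{12}$$

Put $r=R(b-\mu)$ and $A=A(q)=r\cap q\cap X$. Comparing $r$ with $q$, and using $b(q)\le t(q)=u(t)$, gives

$$0\le\mu\big((q\cap X)\setminus A\big)\le b(q)-b(r)\le\Delta,\qquad b(r)\le u(t). \tag{13}$$

Let $z$ be supported on $A$, with $z_a>\mu_a$ there. For any path $r'$,

$$(b-z)(r')-(b-z)(r)=\big[(b-\mu)(r')-(b-\mu)(r)\big]+\mu(r'\setminus A)+(z-\mu)(A\setminus r').$$

All three terms are nonnegative. Hence every shortest path for $b-z$ contains $A$ and has free-flow cost $b(r)$. By (13), its delay is at most $D$. Integrating over these $z$ and using (12), we get

$$I(A(q))\ge2^{|A(q)|}\,N^{-\varepsilon}e^{-2D/\sigma}. \tag{14}$$

It remains to count the paths $q$ with a given set $A(q)=A$. The arcs of $A$ cut each such path into $|A|+1$ stretches, whose end nodes depend only on $A$ because the graph is acyclic. There are at most $2^{|A|+1}$ ways to specify which stretches meet $X$. A stretch that avoids $X$ is determined by its end nodes. A stretch that meets $X$ is covered by the windows of its marked arcs, and these arcs belong to $(q\cap X)\setminus A$. By (13), the drops of $\psi$ along such stretches add up to at most $2\Delta/(\varepsilon\sigma)$.

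So at most $2^{|A|+1}e^{2\Delta/(\varepsilon\sigma)}$ paths have $A(q)=A$. Therefore

$$\sum_{A\in\{A(q):\,q\in\mathcal E\}}2^{|A|}\ge\tfrac12Ne^{-2\Delta/(\varepsilon\sigma)},$$

and (14) gives (11). □

## References

[1] H. Bar-Gera and A. Luzon. Differences among route flow solutions for the user-equilibrium traffic assignment problem. *Journal of Transportation Engineering*, 133(4), 2007.

[2] A. Barvinok and A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel Journal of Mathematics*, 158:159–191, 2007.

[3] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4):855–881, 2006.

[4] P. J. Burke. The output of a queuing system. *Operations Research*, 4(6):699–704, 1956.

[5] A. Cassioli, D. Di Lorenzo, and M. Sciandrone. Decomposition methods based on projected gradient for network equilibrium problems. *Optimization Online*, 2011.

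[6] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[7] M. P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584, 2026.

[8] B. Harris. Multiple paths through a network. Congress of the European Regional Science Association, 2002.

[9] T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. *International Conference on Machine Learning*, 2012. arXiv:1206.6410.

[10] H. Jiang. Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088, 2026.

[11] R. Lyons. Determinantal probability measures. *Publications Mathématiques de l'IHÉS*, 98:167–212, 2003.

[12] M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 28(4):1083–1104, 2000.

[13] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.
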